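# Identification conditions for partially linear multivariate regression with one mismeasured covariate and dependent errors of unknown distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $Y=\beta^TX+g(T)+\varepsilon$, $W=T+U$, where $Y$ has $m$ components and the scalar $T$ is unobserved. The vector $(U,\varepsilon)$ is centered, is independent of $(X,T)$, and has a characteristic function that is nonzero on a dense set. Its distribution is otherwise unknown, and its components may be dependent in any way. No instrument or repeated measurement is available.

We assume smoothness and tail conditions, a graph of $g$ that is curved almost everywhere and has no repeated arcs, and conditional densities of $T$ whose shape varies with $X$ throughout a common support. Then $\beta$, $g$ and these densities are identified if a density jumps at an end of the graph, or if two responses have second derivatives that are proportional on no interval. A binary $X$ suffices in both cases. For one response and a continuous $X$ whose conditional densities have local rank at least three, identification holds for every error distribution exactly outside two explicit families, built from $\log t$ and $\log\sinh t$. Rank two is not enough. We also give an estimator that is consistent on compact classes and, under stronger conditions, an estimator of $\beta$ with a nearly parametric rate for ordinary smooth errors.

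Keywords: multivariate regression, partially linear model, errors in variables, dependent errors, identification, stationary phase, Engel curves

## 1. Introduction

Let $(X_i,W_i,Y_i)$, $i=1,\dots,n$, be independent observations from

$$Y=\beta^TX+g(T)+\varepsilon,\qquad W=T+U. \tag{1.1}$$

Here $Y\in\mathbb R^m$, $X\in\mathbb R^p$, $T\in\mathbb R$, $\beta$ is a $p\times m$ matrix, and $g$ is an unknown function. Robinson (1988) treated the case $U=0$. Liang (2000) allowed for $U$ by using the deconvolution kernels of Fan and Truong (1993). Yalaz and Tez (2020) carried that construction over to several responses in order to estimate Engel curves.

These deconvolution methods require a known distribution for $U$ and independence of $U$ and $\varepsilon$. Both requirements are doubtful for expenditure data. Yalaz and Tez (2020) meet the first by taking $U$ to be normal with reliability ratio $0.85$. The second fails whenever total expenditure is computed by adding up the recorded purchases, since every error in a response then enters $W$ (Lewbel, 1996). This raises the question of whether the data determine $\beta$ and $g$ when both requirements are dropped.

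Earlier work gives partial answers. For independent errors of unknown distribution, Reiersøl (1950) found the unidentified linear models, and Schennach and Hu (2013) found the unidentified nonparametric ones. Gassiat *et al.* (2022) and Capitao-Miniconi *et al.* (2023) recover multivariate signals from unknown noise, provided that the noise has two independent blocks. Ben-Moshe *et al.* (2017) use an included regressor, as we do, but they exclude correlation between $U$ and $\varepsilon$ and assume a location model for $T$ given $X$. Hu and Schennach (2008) allow nonclassical errors, given an instrument and conditional independence. Dependent errors are treated by Ben-Moshe (2021) for linear models and by De Nadai and Lewbel (2016) with instruments. We know of no earlier identification theorem for (1.1) that leaves the dependence among the errors unrestricted and uses no side information.

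We prove such a theorem. Under the regularity conditions of Section 3, the deciding quantity is a count made on each interval of values of $T$:

$$\text{number of linearly independent densities of }T\text{ given }X\;+\;\text{number of linearly independent }g_j''.$$

A count of four gives identification, apart from one geometric configuration that cannot occur when two of the $g_j''$ are linearly independent. For continuous $X$ we determine all the models in that configuration, which gives a counterpart of the theorems of Reiersøl and of Schennach and Hu for dependent errors. A count of three is not enough in general, but it is enough when a density jumps at a boundary. Thus a second response can supply identifying information that a single equation lacks.

Section 2 constructs two estimators. Section 3 states the assumptions and results, Section 4 applies them to Engel curves, and Section 5 discusses their limits. The proofs are in the Appendix.

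## 2. Construction of estimators

Let $X$ take values in $\mathcal X$, and let $T$ given $X=x$ have density $f_x$ on an open interval $I$, bounded or not. We call $\theta=(\beta,I,g,(f_x)_{x\in\mathcal X})$ a *structure*. Put $Z=(W,Y)$, $e=(U,\varepsilon)$, $G(t)=(t,g(t))$ and $\Gamma=G(I)$. For $\omega=(\xi,\eta)\in\mathbb R\times\mathbb R^m$, define

$$M_x(\omega)=\int_I e^{i\omega\cdot G(t)}f_x(t)\,dt,\qquad C_x(\omega)=e^{ix^T\beta\eta}M_x(\omega).$$

A *translate* of $\theta$ is obtained by moving $\Gamma$, together with the distributions on it, by a fixed vector $\mathbf a$. This multiplies every $C_x$ by $e^{i\omega\cdot\mathbf a}$.

If $e$ is independent of $(X,T)$ and has characteristic function $\phi_e$, then

$$E(e^{i\omega\cdot Z}\mid X=x)=C_x(\omega)\phi_e(\omega). \tag{2.1}$$

The factor $\phi_e$ does not depend on $x$. A second structure $\tilde\theta$ that fits the same data should therefore satisfy

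$$C_x\tilde C_{x'}=C_{x'}\tilde C_x\qquad(x,x'\in\mathcal X). \tag{2.2}$$

This is the cross relation of multichannel blind deconvolution (Xu *et al.*, 1995). Our main task is to solve it for distributions carried by curves.

For a candidate structure $\vartheta$, let

$$\Lambda_n(y,\omega)=\frac1n\sum_{j=1}^n e^{iy\cdot X_j+i\omega\cdot Z_j},\qquad \Lambda_n^\vartheta(y,\omega)=\frac1n\sum_{j=1}^n e^{iy\cdot X_j}C^\vartheta_{X_j}(\omega).$$

The first estimator, $\hat\theta_n$, is a measurable minimizer over a class $\Theta$ of

$$D_n(\vartheta)=\int\big|\Lambda_n(y,\omega)\Lambda_n^\vartheta(y',\omega)-\Lambda_n(y',\omega)\Lambda_n^\vartheta(y,\omega)\big|^2\,d\mathcal N(y,y',\omega), \tag{2.3}$$

where $\mathcal N$ is the standard normal distribution. Gassiat *et al.* (2022) use a contrast of this kind, based on a different identity.

The second estimator is explicit. Let $m=1$ and $\mathcal X=\{0,1\}$. For a chosen slope $\zeta$, let $\hat\rho(\lambda)$ be the mean of $e^{i\lambda(Y_j-\zeta W_j)}$ in the group $X_j=1$, divided by its mean in the group $X_j=0$. Fix $h>0$ and an integer $K\ge1$. Choose weights with $\sum_{j=1}^K w_j=1$ and $\sum_{j=1}^K w_jj^{-r}=0$ for $1\le r<K$. The estimator is the Richardson extrapolation

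$$\hat\beta_n=\frac1h\sum_{j=1}^K w_j\operatorname{Arg}\frac{\hat\rho(j\lambda_n+h)}{\hat\rho(j\lambda_n)},\qquad\lambda_n\to\infty. \tag{2.4}$$

## 3. Main results

Subintervals are always open and nonempty. For a subinterval $J\subset I$, put

$$k(J)=\dim\operatorname{span}\{f_x|_J:x\in\mathcal X\},\qquad l(J)=\dim\operatorname{span}\{g_j''|_J:1\le j\le m\}.$$

Let $\tau=G'/|G'|$ be the unit tangent of $\Gamma$, and let $d_x=f_x/|G'|$ be the density of $G(T)$ with respect to arc length.

**Assumption 1.** The vector $e$ is independent of $(X,T)$ and has mean zero, and $\phi_e\ne0$ on a dense set.

**Assumption 2.** Each $f_x$ is positive and belongs to $C^4(I)$. Also $g\in C^7(I)$ and $g''\neq0$ almost everywhere. The curve has no repeated arcs: there is no $h\ne0$ such that $g'(t+h)=g'(t)$ on a subinterval.

**Assumption 3.** The tangent $\tau$ converges at both ends of $\Gamma$. With respect to arc length, the first two derivatives of $\tau$ are bounded and the first two derivatives of each $d_x$ are integrable.

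**Assumption 4.** The set $\mathcal X$ lies in no affine hyperplane, and $k(J)\ge2$ for every subinterval $J$.

A structure satisfying Assumptions 2–4 is *regular*. No monotonicity, convexity or analyticity is required. By Assumption 3, each $d_x$ has a limit at each end of $\Gamma$, and this limit is zero at an end of infinite length. An end of finite length is a point $q\in\mathbb R^{m+1}$. We call it a *jump* if the limit $d_x(q)$ is positive for some $x$.

**Assumption 5.** Either the structure has a jump, or

$$k(J)+l(J)\ge4\quad\text{for every subinterval }J. \tag{3.1}$$

Two structures are *equivalent* if there are error distributions satisfying Assumption 1 under which they give the same law of $Z$ given $X=x$ for every $x\in\mathcal X$. A structure is *identified* if no other regular structure is equivalent to it. Identification is thus a statement about all error distributions, and its failure means failure for at least one.

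Two structures are *opposed* if their slope sets $g'(I)$ and $\tilde g'(\tilde I)$ lie on one line in $\mathbb R^m$ and occupy intervals of that line with disjoint interiors.

**Theorem 1.** Let $\theta$ and $\tilde\theta$ be equivalent regular structures.

i. If they are not opposed, then $\tilde\beta=\beta$. If in addition $\theta$ satisfies Assumption 5, then $\tilde\theta=\theta$.

ii. If they are opposed, then $\tilde\beta\ne\beta$, all four ends of the two curves have infinite length, and $g$ and $\tilde g$ are not both bounded.

In particular, a regular structure satisfying Assumption 5 is identified if (a) $l(I)\ge2$, or (b) $\Gamma$ has an end of finite length, or (c) $g'(I)$ is a whole line.

Part ii has two further consequences under Assumptions 1–5. There are no exceptions within the class of bounded regression functions. There are also none when $\beta$ is known, as it is when $X$ is an excluded instrument.

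We now describe the exceptions. A structure is *exceptional* if, after an affine change of $T$, we have $I=(0,\infty)$ and

$$g(t)=c_0+c_1t+c_2\log\sigma(t),\qquad f_x(t)\propto\sigma(t)^{b-1}\exp\Big\{-at-\kappa e^{-\delta\cdot x}\,\frac{\sigma'(t)}{\sigma(t)}\Big\}. \tag{3.2}$$

Here $c_0,c_1,c_2\in\mathbb R^m$, $c_2\ne0$, $\delta\in\mathbb R^p\setminus\{0\}$, $\kappa>0$, $b\in\mathbb R$, and either

$$\sigma(t)=t,\ \ a>0,\qquad\text{or}\qquad\sigma(t)=\sinh t,\ \ a>|b|-1.$$

**Theorem 2.** Let $\mathcal X$ be open and convex, and consider the regular structures for which $f_x(t)$ is $C^2$ in $(x,t)$. Within this class, a structure satisfying Assumption 5 is identified if and only if it is not exceptional. Any other structure in the class that is equivalent to an exceptional one is a translate of (3.2) with $(c_2,b,\beta)$ replaced by $(-c_2,-b,\beta-\delta c_2^T)$.

For $\sigma(t)=t$ the densities are generalized inverse Gaussian, and the ambiguity reflects the Bessel identity $K_b=K_{-b}$. Related independence properties of generalized inverse Gaussian and Kummer distributions are known (Matsumoto and Yor, 2001; Koudou and Vallois, 2012). The main assertion of Theorem 2 is that there are no other exceptions.

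A regular structure has $k(J)\ge2$ and $l(J)\ge1$, so (3.1) excludes only the pair $(2,1)$. That exclusion is needed.

**Theorem 3.** Let $m=1$, $\mathcal X=\{0,1\}$ and $I=\mathbb R$, and fix $\beta$. Let $g$ be smooth, with $g''>0$, with $g''$ and $g'''$ bounded, and with $g'(\pm\infty)=\pm1/2$. Put $f_0\propto e^{-g}$ and $f_1=(1+g')f_0$. All these structures are regular with $k(J)+l(J)=3$, and each is equivalent to a translate of any other.

**Theorem 4.** Let Assumption 1 hold, and let the true structure $\theta$ be regular.

i. Let $\Theta$ be a compact metric space of regular structures containing exactly one translate $\theta^*$ of $\theta$. Suppose that $C_x^\vartheta(\omega)$ is continuous in $(\vartheta,x)$ and that nonempty relatively open subsets of $\mathcal X$ have positive probability. Let $\theta$ satisfy Assumption 5. Suppose either that one of (a)–(c) holds, or that $\Theta$ lies in the class of Theorem 2 and $\theta$ is not exceptional. Then $\hat\theta_n\to\theta^*$ almost surely.

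ii. In the setting of (2.4), let both groups have positive probability and let $h|\beta|<\pi$. Let $g,f_0,f_1$ be infinitely differentiable. Suppose that all arc length derivatives of $\tau$ are bounded, and that each $d_x$ and all its arc length derivatives are integrable and vanish at the ends. Suppose that $g'-\zeta$ has exactly one zero, which is simple, and does not tend to zero at either end. Write $\omega_0=(-\zeta,1)$.

- (Ordinary smooth errors.) If $|\phi_e(\lambda\omega_0)|\ge c\lambda^{-\alpha}$ for large $\lambda$, with $c,\alpha>0$, then $\lambda_n=n^{1/(2K+2\alpha+1)}$ gives $\hat\beta_n-\beta=O_p(n^{-K/(2K+2\alpha+1)})$.
- (Super smooth errors.) If $|\phi_e(\lambda\omega_0)|\ge\exp(-C\lambda^\alpha)$ for large $\lambda$, with $C,\alpha>0$, then $\lambda_n=c(\log n)^{1/\alpha}$ with small $c>0$ gives $\hat\beta_n-\beta=O_p((\log n)^{-K/\alpha})$.

The translation in part i does not affect $\beta$. In part ii, $K$ is arbitrary, so the first exponent can be made as close to $1/2$ as desired.

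## 4. Applications to Engel curves

Suppose that the recorded expenditures on goods $j=0,\dots,m$ are $Y_j=\beta_j^TX+g_j(T)+\varepsilon_j$, where $\sum_j\beta_j=0$ and $\sum_jg_j(t)=t$. The recorded total is $W=T+U$ with $U=\sum_j\varepsilon_j$. Even for independent $\varepsilon_j$ with finite variances, $\operatorname{Cov}(U,\varepsilon_j)=\operatorname{Var}(\varepsilon_j)$. Dropping one good gives (1.1). The following conclusions hold under Assumption 1.

*Bounded income range.* Let $X$ distinguish two household types, such as the couples with one child and with two children in Yalaz and Tez (2020). Let $g,f_0,f_1$ be smooth on $[0,1]$, with positive densities whose ratio is constant on no subinterval. If one good has a nonvanishing second derivative, the structure is regular and has jumps. Theorem 1 then identifies all the Engel curves and demographic effects without a reliability ratio.

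*Normal log income.* Let $g$ be a nonlinear polynomial, and let the household types have distinct normal distributions of $T$. Two types suffice if two goods have linearly independent second derivatives. If all the curves are quadratic, then (c) holds, so two types identify $\beta$ and three types identify the whole structure.

The third type can be necessary. For $g(t)=ct^2$ and $T\sim N(\pm\mu,s^2)$ with $\mu\ne0$, a Gaussian integral gives

$$M_1/M_0=\exp\{2i\mu\xi/(1-2ics^2\eta)\}.$$

By Lemma 1 below, structures with the same $\beta$, $\mu$ and $cs^2$ are equivalent up to translation.

*Working–Leser shares.* Let $g(t)=c_0+c_2\log t$ with $c_2\neq0$, and let $X$ be continuous as in Theorem 2. If $\log T$ given $X$ is normal with a nonconstant linear mean and a fixed variance, the structure is identified. If $T$ has the generalized inverse Gaussian density in (3.2), then for some error distribution even the sign of $c_2$ is undetermined. The data then cannot tell a necessity from a luxury.

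## 5. Discussion

Under the conditions above, curvature of $g$ and variation of the latent distribution across values of $X$ replace both knowledge of the error distribution and independence among the errors.

The results have three limits. First, the whole error vector must be independent of $(X,T)$, which is stronger than a conditional mean restriction. Second, $T$ is scalar, although the theorems apply equation by equation when each response has its own mismeasured covariate. Third, for discrete $X$ outside cases (a)–(c), Theorem 1 shows that any rival is opposed, but we have not listed the opposed pairs. We also make no claim that the rates in Theorem 4 are optimal.

## Appendix:

We begin with six lemmas. Tildes mark objects belonging to $\tilde\theta$. Translating either structure preserves (2.2).

**Lemma 1.** Equivalent structures satisfy (2.2), and equivalent translates are equal. Conversely, suppose that (2.2) holds and that $G(T)$ and $\tilde G(\tilde T)$ have an exponential moment given $X=x_0$ for some $x_0$. Then $\theta$ is equivalent to a translate of $\tilde\theta$.

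*Proof.* If $C_x\phi_e=\tilde C_x\tilde\phi_e$ for all $x$, then $C_x\tilde C_{x'}\phi_e=\tilde C_x\tilde C_{x'}\tilde\phi_e=C_{x'}\tilde C_x\phi_e$. Assumption 1 and continuity give (2.2). If also $\tilde C_x=e^{i\omega\cdot\mathbf a}C_x$, then $\phi_e=e^{i\omega\cdot\mathbf a}\tilde\phi_e$ near zero. Both errors are centered, so $\mathbf a=0$.

For the converse, translate $\tilde\theta$ so that the laws with characteristic functions $C_{x_0}$ and $\tilde C_{x_0}$ have the same mean $\mu$. Take

$$\phi_e=\tilde C_{x_0}e^{-i\omega\cdot\mu-|\omega|^2/2},\qquad\tilde\phi_e=C_{x_0}e^{-i\omega\cdot\mu-|\omega|^2/2}.$$

These are real analytic characteristic functions of centered laws, so Assumption 1 holds. Now use (2.1) and (2.2). □

From here through the proof of the necessity of (3.2), $\theta$ and $\tilde\theta$ are regular and satisfy (2.2). No other consequence of equivalence is used to show that they are translates.

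A *stationary point* for $\omega$ is a zero of $\omega\cdot G'$ or of $\omega\cdot\tilde G'$. Call $\omega$ *good* if all these zeros are simple and $\omega$ is orthogonal to none of the four limiting tangents. A good direction has finitely many stationary points. The good directions form an open set, which is dense by Sard's theorem applied to $\eta\cdot g'$ and $\eta\cdot\tilde g'$ for fixed $\eta$.

On a ball of good directions, the stationary points $t_1(\omega)<t_2(\omega)<\cdots$ of $\Gamma$ are continuously differentiable. They are open maps, since $\partial_\xi t_j=-1/\{\eta\cdot g''(t_j)\}\ne0$. Put $P_j(\omega)=G(t_j(\omega))$. We shall use three facts, which hold for both curves.

- By stationarity, $P_j$ is the gradient of $\omega\cdot P_j(\omega)$.
- For $j\ne j'$, the difference $P_j-P_{j'}$ is constant on no ball, because there are no repeated arcs.
- Every subinterval contains the values of some $t_j$ on some ball. To see this, choose $t$ in it with $g''(t)\neq0$, put $\eta=g''(t)$ and $\xi=-\eta\cdot g'(t)$, and perturb to a good direction.

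Bold letters such as $\mathbf f=(f_x)$, $\mathbf d=(d_x)$ and $\mathbf M=(M_x)$ denote families indexed by $\mathcal X$. Let $\mathcal J$ be the set of jumps.

**Lemma 2.** Let $\omega$ be good and put $\psi=\omega\cdot G$. For each component, as $\lambda\to+\infty$,

$$\mathbf M(\lambda\omega)=\lambda^{-1/2}\mathbf S+\lambda^{-1}\mathbf B+\lambda^{-3/2}\mathbf N+O(\lambda^{-2}), \tag{A.1}$$

where

$$\mathbf S=\sum_j\chi_j\mathbf f(t_j)e^{i\lambda\omega\cdot P_j},\qquad \mathbf N=\sum_j\chi_j(L\mathbf f)(t_j)e^{i\lambda\omega\cdot P_j},\qquad \mathbf B=\sum_{q\in\mathcal J}\frac{\pm\mathbf d(q)}{i\,\omega\cdot\tau(q)}e^{i\lambda\omega\cdot q}.$$

The sign is positive at the right end and negative at the left end. Further,

$$\chi_j=\Big(\frac{2\pi}{|\psi''(t_j)|}\Big)^{1/2}e^{i\pi\operatorname{sgn}\psi''(t_j)/4},\qquad LF=\frac i2\Big\{\Big(\frac{F'}{\psi''}\Big)'+c_\psi F\Big\},$$

where $c_\psi$ depends only on derivatives of $\psi$.

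*Proof.* We use the stationary phase theorem (Hörmander, 1990, Theorem 7.7.5). If $\psi\in C^7$ is real and $F\in C^4$ is supported sufficiently near a simple zero $t_j$ of $\psi'$, then

$$\int Fe^{i\lambda\psi}\,dt=\lambda^{-1/2}\chi_je^{i\lambda\psi(t_j)}\{F+\lambda^{-1}LF\}(t_j)+O(\lambda^{-2}).$$

For infinitely differentiable $\psi$ and $F$, the expansion in braces continues in all integer powers of $1/\lambda$.

Apply this with smooth cutoffs equal to one near the $t_j$. Write the remaining integral in arc length. Its phase has derivative $\omega\cdot\tau$, which is bounded away from zero on the support of the integrand. One integration by parts gives the boundary term $\lambda^{-1}\mathbf B$. A second shows, by Assumption 3, that the rest is $O(\lambda^{-2})$. □

*Comparison of terms.* We shall substitute (A.1) into (2.2). A finite sum $\sum_ra_re^{i\lambda H_r}$ with distinct real $H_r$ cannot tend to zero unless every $a_r$ is zero. We may therefore compare successive powers of $\lambda$, and then frequencies.

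Each term that arises has a frequency $\omega\cdot P(\omega)$ with gradient $P(\omega)$. We call $P$ its *position*. Positions add when terms are multiplied. Given finitely many positions, every ball contains a smaller ball on which any two of them either coincide identically, or have a fixed lexicographic order and nowhere equal frequencies. Indeed, shrink first so that the first coordinate that is not identically equal differs with a fixed sign. The frequencies then have different gradients, and we shrink again to separate them.

On such a ball we may equate the coefficients at each position. In a product of two sums, the least position comes only from the product of the two least terms. We pass to smaller balls in this way without further comment.

**Lemma 3.** If some good direction has stationary points on both curves, then $\beta=\tilde\beta$.

*Proof.* At order $\lambda^{-1}$, the least position on the left of (2.2) is $P_1+\tilde P_1+(0,\beta^Tx+\tilde\beta^Tx')$, and its coefficient is nonzero. On the right, $x$ and $x'$ are interchanged. Hence $(\beta-\tilde\beta)^T(x-x')=0$ for all $x,x'$, and Assumption 4 applies. □

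Write $(\mathbf u\wedge\mathbf v)_{xx'}=u_xv_{x'}-u_{x'}v_x$. When $\beta=\tilde\beta$, equation (2.2) reads $\mathbf M\wedge\tilde{\mathbf M}=0$.

**Lemma 4.** If $\beta=\tilde\beta$ and either structure has a jump, then $\tilde\theta$ is a translate of $\theta$.

*Proof.* The orders $\lambda^{-1}$ and $\lambda^{-3/2}$ give

$$\mathbf S\wedge\tilde{\mathbf S}=0,\qquad\mathbf S\wedge\tilde{\mathbf B}=\tilde{\mathbf S}\wedge\mathbf B. \tag{A.2}$$

The terms of $\mathbf S\wedge\tilde{\mathbf B}$ have positions $P_j+\tilde q$, no two of which coincide on a ball. Their coefficients are nonzero multiples of $\mathbf f(t_j)\wedge\tilde{\mathbf d}(\tilde q)$, which vanishes identically on no ball by Assumption 4. The same holds for $\tilde{\mathbf S}\wedge\mathbf B$. Thus every ball of good directions contains a smaller one on which

$$\{P_j\}+\tilde{\mathcal J}=\{\tilde P_j\}+\mathcal J$$

as sets of functions. Each curve has stationary points on some ball, so both $\mathcal J$ and $\tilde{\mathcal J}$ are nonempty.

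Group together the functions that differ by constants. This pairs each $P_j$ with exactly one $\tilde P_{j'}$, and conversely, with $P_j+\tilde{\mathcal J}=\tilde P_{j'}+\mathcal J$. Hence $\tilde P_{j'}-P_j$ is the unique vector that carries $\mathcal J$ onto $\tilde{\mathcal J}$, whatever the ball. Translate $\tilde\theta$ to make this vector zero. The points at which $G=\tilde G$ are then dense in both intervals, so $I=\tilde I$ and $g=\tilde g$.

Fix $q\in\mathcal J$. The coefficients at $P_j+q$ and continuity give $\mathbf f(t)\wedge\tilde{\mathbf d}(q)=\tilde{\mathbf f}(t)\wedge\mathbf d(q)$ on $I$. Divide by $|G'(t)|$ and let $G(t)\to q$. This gives $\mathbf d(q)\wedge\tilde{\mathbf d}(q)=0$, so $\tilde{\mathbf d}(q)=c\,\mathbf d(q)$. Consequently $\tilde{\mathbf f}(t)=c\,\mathbf f(t)+F(t)\mathbf d(q)$ for a continuous scalar function $F$.

The first identity in (A.2) becomes

$$\{\mathbf S\wedge\mathbf d(q)\}\sum_j\chi_jF(t_j)e^{i\lambda\omega\cdot P_j}=0.$$

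If $F\not\equiv0$, both factors have nonzero terms on some ball, and the product of their least terms cannot cancel. So $F=0$, and integration gives $c=1$. □

**Lemma 5.** Suppose that $\beta=\tilde\beta$, that neither structure has a jump, and that $\theta$ satisfies (3.1). Let $O$ be a ball of good directions with stationary points on both curves. Then the two curves have equally many stationary points, and there are constants $\mathbf a$ and $c>0$ such that

$$\tilde P_j=P_j+\mathbf a,\qquad\tilde{\mathbf f}(\tilde t_j)=c\,\mathbf f(t_j)\qquad\text{on }O,\text{ for all }j.$$

*Proof. Step 1: the least term.* For a constant $c\ge0$, put $\hat{\mathbf M}=\tilde{\mathbf M}-c\mathbf M$, with expansion coefficients $\hat{\mathbf S}$ and $\hat{\mathbf N}$. Since $\mathbf M\wedge\hat{\mathbf M}=0$, we have

$$\mathbf S\wedge\hat{\mathbf S}=0,\qquad\mathbf S\wedge\hat{\mathbf N}+\mathbf N\wedge\hat{\mathbf S}=0. \tag{A.3}$$

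Work on a small ball. Two terms of $\hat{\mathbf S}$ with the same position come from a common arc, so they merge into one term with amplitude $\tilde{\mathbf f}-c\mathbf f$. Discard the terms whose amplitude vanishes identically. Their contributions to $\hat{\mathbf N}$ vanish too, because the $t_j$ are open maps.

Suppose that some term remains. Let the least one have position $\hat P=(\hat t,\hat g(\hat t))$ and amplitude $\hat{\mathbf f}(\hat t)$, which we may take to be nowhere zero. We claim that, on a smaller ball, $\hat P-P_1$ is constant and $\hat{\mathbf f}(\hat t)$ is a constant multiple of $\mathbf f(t_1)$.

The least position in the first identity gives $\mathbf f(t_1)\wedge\hat{\mathbf f}(\hat t)=0$. Fix $x_0$. Since $\mathbf f$ has positive components, $\hat f_{x_0}(\hat t)\ne0$. Define

$$r_x=f_x/f_{x_0},\qquad\ell=f_{x_0}'/f_{x_0},\qquad Q_x(t,\eta)=r_x'(t)/\{\eta\cdot g''(t)\},$$

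and define $\hat r_x,\hat\ell,\hat Q_x$ in the same way. Use $(t,\eta)$ as local coordinates for $\omega$, where $t=t_1(\omega)$ and $\xi=-\eta\cdot g'(t)$. By Assumption 4, we may restrict to a product of an interval and a ball on which $r_{x_1}'(t)\ne0$ for some fixed $x_1$.

We have $r_x(t)=\hat r_x(\hat t(t,\eta))$ for all $x$. Take $x=x_1$. Differentiation in $t$ shows that $\hat r_{x_1}'\neq0$. Differentiation in $\eta$ then shows that $\hat t=\varphi(t)$ does not depend on $\eta$, and $\varphi'\ne0$. Stationarity gives $\eta\cdot\hat g'(\varphi(t))=\eta\cdot g'(t)$ for an open set of $\eta$. Therefore

$$\hat g'\circ\varphi=g',\qquad\hat Q_x(\varphi(t),\eta)=Q_x(t,\eta). \tag{A.4}$$

The formula for $L$ gives

$$(Lf_x-r_xLf_{x_0})/f_{x_0}=\tfrac i2(Q_x'+2\ell Q_x),$$

where the prime denotes the derivative in $t$ at fixed $\eta$. Take the $(x,x_0)$ entry of the second identity in (A.3) at its least position, and divide by $f_{x_0}\hat f_{x_0}$. It states that $Q_x'+2\ell Q_x$ at $t$ equals $\hat Q_x'+2\hat\ell\hat Q_x$ at $\varphi(t)$. By (A.4),

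$$(1-1/\varphi')\,Q_x'=2(\hat\ell\circ\varphi-\ell)\,Q_x. \tag{A.5}$$

The coefficients of this equation depend on neither $x$ nor $\eta$. If $\varphi'\ne1$ on a subinterval $J$, then all the functions $Q_x(\cdot,\eta)$ lie in a one-dimensional space on $J$. Varying $x$ gives $k(J)\le2$, and varying $\eta$ with $x=x_1$ gives $l(J)\le1$. This contradicts (3.1).

Hence $\varphi'=1$, and (A.5) with $x=x_1$ gives $\hat\ell\circ\varphi=\ell$. Together with (A.4) and $\hat r_x\circ\varphi=r_x$, this proves the claim.

*Step 2: all terms.* Apply Step 1 with $c=0$. The $C^1$ functions $\tilde P_1-P_1$ and $\tilde f_x(\tilde t_1)/f_x(t_1)$ are locally constant on a dense open subset of $O$, and hence constant on $O$. Their values are a vector $\mathbf a$ and a number $c>0$ that does not depend on $x$.

Translate $\tilde\theta$ so that $\mathbf a=0$, and apply Step 1 with this $c$. The terms at $P_1=\tilde P_1$ cancel. If another term remained, then $P_j-P_1$ or $\tilde P_j-\tilde P_1$ would be constant on a ball for some $j\ge2$, which is impossible. So all terms cancel on a dense open subset of $O$. Continuity completes the proof. □

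A *piece* is a subinterval of $I$ or of $\tilde I$, with its slope function $g'$ or $\tilde g'$. Two pieces are *linked* if some good direction has a stationary point in each.

**Lemma 6.** Two pieces are linked unless all their slopes lie on one line.

*Proof.* Let $\alpha_1(s)$ and $\alpha_2(t)$ be the slope functions, and put $w=\alpha_1(s)-\alpha_2(t)$. Neither function is constant on a subinterval.

Suppose that $\alpha_1'(s)$ and $w$ are linearly dependent for all $(s,t)$. Then the range of $\alpha_2$ lies on the tangent line to $\alpha_1$ at every $s$ with $\alpha_1'(s)\ne0$. These lines must coincide, so all the slopes lie on one line.

Otherwise $\alpha_1'(s)$ and $w$ are independent on a rectangle. If $\alpha_2'(t)$ and $w$ were dependent throughout it, then $w$ would keep its direction as $t$ varies. On the rectangle, the values of $\alpha_2$ would lie on a line containing every $\alpha_1(s)$. This would make $\alpha_1'$ parallel to $w$, a contradiction.

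Thus at some $(s,t)$ neither derivative is a multiple of $w$. Choose $\eta\perp w$ that is orthogonal to neither derivative, and put $\xi=-\eta\cdot\alpha_1(s)$. Both $s$ and $t$ are simple stationary points, and they persist at a nearby good direction. □

**Proof of Theorem 1:**

In Cases 1 and 2 we first show that $\beta=\tilde\beta$, and then that the structures are translates under Assumption 5. Lemma 1 then gives part i. By Lemma 4, the second step is needed only when there are no jumps and (3.1) holds.

*Case 1: the slopes of the two curves do not all lie on one line.* By Lemma 6, $I$ and $\tilde I$ are linked, so Lemma 3 gives $\beta=\tilde\beta$. By Lemma 5, after a translation there is a subinterval $J_0\subset I\cap\tilde I$ on which $G=\tilde G$ and $\tilde{\mathbf f}=c\mathbf f$. Call a point *common* if these equalities hold near it, with this $c$.

Any piece linked to an interval of common points contains common points. Indeed, the linking direction has a stationary point on both curves, so Lemma 5 applies near it. The translation in that lemma must be zero, since otherwise the common arc would be repeated in $\tilde\Gamma$. Its constant must then be $c$.

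Let $J$ be a piece that is not linked to $J_0$. The slopes of $J$ and $J_0$ lie on one line. Choose a piece $J_1$ whose slopes avoid this line. By Lemma 6, $J_1$ is linked to $J_0$, so it contains an interval of common points. That interval is linked to $J$, again by Lemma 6. Thus every piece contains common points. Hence $I=\tilde I$, $g=\tilde g$ and $\tilde{\mathbf f}=c\mathbf f$, and integration gives $c=1$.

In the remaining cases, write

$$g'=\mathbf b_0+u\,\mathbf b_1,\qquad\tilde g'=\mathbf b_0+v\,\mathbf b_1,\qquad|\mathbf b_1|=1,\quad\mathbf b_0\perp\mathbf b_1.$$

Let $\mathcal U$ and $\mathcal V$ be the interiors of the ranges of the scalar functions $u$ and $v$.

*Case 2: $\mathcal U\cap\mathcal V\ne\emptyset$.* By Sard's theorem, $(-\zeta,\mathbf b_1)$ is good for all $\zeta$ in an open set of full measure. Call such $\zeta$ good. Taking a good $\zeta\in\mathcal U\cap\mathcal V$ in Lemma 3 gives $\beta=\tilde\beta$.

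We must show that the translation in Lemma 5 does not change across the values of $\zeta$ that are not good. With $d=d_{x_0}$ regarded as a function of $t$, define

$$\Phi(\zeta,y)=\int_{\{u>\zeta\}}\frac{\partial}{\partial t}\{e^{iyt}d(t)\}\,dt.$$

The integrand is integrable by Assumption 3. Since $u'\ne0$ almost everywhere, $u$ maps absolutely continuous measures to absolutely continuous measures. Thus $\Phi$ is absolutely continuous in $\zeta$, and it is jointly continuous.

For $\zeta\in\mathcal U$, the function $\Phi(\zeta,\cdot)$ is not identically zero. Otherwise Fourier uniqueness would give $(1_{\{u>\zeta\}}d)'=1_{\{u>\zeta\}}d'$ as distributions. Then $1_{\{u>\zeta\}}d$ would agree almost everywhere with a continuous function. This is impossible, because $d>0$ on $I$ and the indicator takes each of its two values on a subinterval.

At a finite endpoint $\zeta$ of $\mathcal U$, in contrast, $\Phi(\zeta,\cdot)=0$. There the set $\{u>\zeta\}$ is null or has null complement, and $d$ vanishes at both ends.

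For good $\zeta$, we have $\Phi(\zeta,y)=-\sum_j\operatorname{sgn}\{u'(t_j)\}e^{iyt_j}d(t_j)$. For good $\zeta\in\mathcal U\cap\mathcal V$, Lemma 5 therefore gives

$$\tilde\Phi(\zeta,y)=c(\zeta)e^{iyh(\zeta)}\Phi(\zeta,y),$$

where $h=\tilde t_j-t_j$, and $c$ and $h$ are locally constant. Near any $\zeta_0\in\mathcal U\cap\mathcal V$, and for all $y$ in some interval, $\tilde\Phi/\Phi$ is absolutely continuous in $\zeta$ with derivative zero almost everywhere. It is therefore constant in $\zeta$. It follows that $c$ and $h$ take single values on all good points of $\mathcal U\cap\mathcal V$.

By continuity, the last display extends to the closure of $\mathcal U\cap\mathcal V$. If $\mathcal U\ne\mathcal V$, an endpoint of one interval lies inside the other. At that point exactly one of $\Phi,\tilde\Phi$ vanishes identically in $y$, a contradiction. So $\mathcal U=\mathcal V$. Points with good slope are dense in $I$ and in $\tilde I$. Hence $\tilde I=I+h$, $\tilde g'(t+h)=g'(t)$ and $\tilde{\mathbf f}(t+h)=c\mathbf f(t)$, with $c=1$.

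*Case 3: the structures are opposed.* For $\eta\perp\mathbf b_1$ and $\xi=-\eta\cdot\mathbf b_0$, both phases are constant along their curves. Equation (2.2) and Assumption 4 give $(\beta-\tilde\beta)\eta=0$ for all such $\eta$. Hence $\beta-\tilde\beta=\delta\mathbf b_1^T$ for some $\delta\in\mathbb R^p$.

Put $\gamma=\mathbf b_1\cdot g$ and $\tilde\gamma=\mathbf b_1\cdot\tilde g$. Let $T\sim f_x$ and $\tilde T\sim\tilde f_{x'}$ be independent. Equation (2.2) now says exactly that the law of

$$\big(T+\tilde T,\ \gamma(T)+\tilde\gamma(\tilde T)+\delta\cdot x\big) \tag{A.6}$$

is unchanged when $x$ and $x'$ are interchanged.

The function $\Psi_w(s)=\gamma(s)+\tilde\gamma(w-s)$, defined on $I\cap(w-\tilde I)$, has derivative $u(s)-v(w-s)$. This has one sign and is nonzero almost everywhere, so $\Psi_w$ is strictly monotone. The map $(s,t)\mapsto(s+t,\gamma(s)+\tilde\gamma(t))$ is therefore injective.

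If $\delta=0$, injectivity gives $f_x(s)\tilde f_{x'}(t)=f_{x'}(s)\tilde f_x(t)$, contrary to Assumption 4. So $\delta\ne0$, and we can choose $x,x'$ with $\delta\cdot(x-x')\neq0$. Condition (A.6) on its first coordinate. For almost every $w\in I+\tilde I$, the closure of the range of $\Psi_w$ is an interval invariant under a nonzero shift. Thus

$$\Psi_w\text{ is onto }\mathbb R\quad\text{for almost every }w\in I+\tilde I. \tag{A.7}$$

In particular, $g$ and $\tilde g$ are not both bounded. If $\Gamma$ had an end of finite length at $s_0$, then the monotone function $\Psi_w$ would have a finite limit at one end of its domain for every $w\in s_0+\tilde I$. This contradicts (A.7), and the same argument applies to $\tilde\Gamma$. Part ii follows.

Finally, (a) and (c) exclude opposition by its definition, and (b) excludes it by part ii. □

**Proof of Theorem 2:**

*Necessity of (3.2).* Suppose that $\tilde\theta$ satisfies (2.2) and is not a translate of $\theta$. We are then in Case 3 above. Where $u=u(s)\ne v=v(t)$, the vector $(T+\tilde T,\gamma(T)+\tilde\gamma(\tilde T))$ has density

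$$\Pi_{x,x'}(w,y)=\frac{f_x(s)\tilde f_{x'}(t)}{|u-v|},\qquad w=s+t,\quad y=\gamma(s)+\tilde\gamma(t).$$

By (A.6), $\Pi_{x,x'}(w,y)=\Pi_{x',x}(w,y-\delta\cdot(x'-x))$ for $x'$ near $x$. Take logarithms and differentiate in $x'$ at $x'=x$. Write $F=\log f_x$ and $\ell=\partial_sF$, and use $\partial_y=(\partial_s-\partial_t)/(u-v)$. We obtain

$$\nabla_xF(s)-\nabla_x\tilde F(t)=\delta\Big\{\frac{\ell(s)-\tilde\ell(t)}{u-v}-\frac{u'(s)+v'(t)}{(u-v)^2}\Big\}.$$

In directions orthogonal to $\delta$, the derivatives of $F$ and $\tilde F$ are thus constant in $s$ and $t$. The densities integrate to one and $\mathcal X$ is convex, so they depend on $x$ only through $z=\delta\cdot x$. With a dot for $\partial_z$,

$$(u-v)^2\{\dot F(s)-\dot{\tilde F}(t)\}=(u-v)\{\ell(s)-\tilde\ell(t)\}-u'(s)-v'(t). \tag{A.8}$$

By continuity, this holds for all $s$ and $t$.

Fix three values of $t$ with distinct slopes. Then (A.8) is a linear system for $\dot F(s),\ell(s),u'(s)$ whose Vandermonde determinant is a nonzero constant. Hence $\dot F=R(u)$, $\ell=H(u)$ and $u'=A(u)$ for polynomials $R,H,A$, where $A$ does not depend on $z$. In the same way we obtain $\tilde R,\tilde H,\tilde A$.

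Now (A.8) is an identity between polynomials in $u$ and $v$. Setting $u=v$ gives $\tilde A=-A$, and hence

$$H(u)-\tilde H(v)=(u-v)\{R(u)-\tilde R(v)\}+\frac{A(u)-A(v)}{u-v}. \tag{A.9}$$

Applying $\partial_u^2\partial_v^2$ shows that $\deg A\le4$. Write $A=\sum_j a_ju^j$. Applying $\partial_u\partial_v$ gives

$$R'(u)+\tilde R'(v)=2a_4(u+v)+a_3.$$

So $H$ and $\tilde H$ have degree at most three. Equality of mixed partial derivatives gives

$$\dot H=R'A,\qquad\dot{\tilde H}=-\tilde R'A. \tag{A.10}$$

If $a_4\neq0$, then $R'A$ has degree five, which is impossible. Thus $a_4=0$, both $R'$ and $\tilde R'$ are constants with sum $a_3$, and $H,\tilde H$ have degree at most two. If $a_3\ne0$, then (A.10) forces both constants to be zero, a contradiction. Therefore $\deg A\le2$ and $R'=-\tilde R'=\rho(z)$ for some function $\rho$.

The functions $u$ and $v$ are nonconstant solutions of $u'=A(u)$ and $v'=-A(v)$. They are maximal solutions, since no end has finite length. Their ranges are therefore two different components of $\{A\ne0\}$.

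These components cannot share a simple zero of $A$. If they did, $u(s)$ and $v(w-s)$ would both approach it exponentially as $s$ tends to one of $\pm\infty$. Then $\Psi_w$ would have a finite limit, contrary to (A.7). Hence $A=-\alpha\{(u-u_0)^2-\iota^2\}$ with $\alpha\ne0$ and $\iota\ge0$, and the ranges are the two unbounded components. The solutions are

$$u=u_0+\iota\coth\{\alpha\iota(s-s_0)\},\qquad v=u_0-\iota\coth\{\alpha\iota(t-t_0)\},$$

read as limits when $\iota=0$. They are defined on half-lines pointing in the same direction.

Translate $\tilde\theta$ and make a common affine change of the covariate. Subtract an affine function of the first coordinate of (A.6) from the second, and rescale the second coordinate together with $\delta$. These operations preserve the symmetry of (A.6). They reduce the problem to

$$I=\tilde I=(0,\infty),\qquad\gamma=-\tilde\gamma=\log\sigma,\qquad A=\iota-u^2,$$

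where $\iota=0$ and $\sigma(t)=t$, or $\iota=1$ and $\sigma(t)=\sinh t$. With $c_2=\mathbf b_1/\alpha$ and the rescaled $\delta$, we have $\beta-\tilde\beta=\delta c_2^T$.

Equation (A.9) now gives

$$H=\rho(u^2-\iota)+(b-1)u-a,\qquad\tilde H=\rho(v^2-\iota)+(b+1)v-a$$

for some functions $a,b$ of $z$. By (A.10), $\dot\rho=-\rho$ and $\dot a=\dot b=0$, so $\rho=\kappa e^{-z}$. Integrating $\ell=H(u)$ gives the density in (3.2). Integrating $\tilde\ell=\tilde H(v)$ gives the same density with $-b$ in place of $b$. Assumption 4 gives $\kappa\ne0$, and integrability at zero gives $\kappa>0$. Integrability of both densities at infinity gives the stated condition on $a$.

*Sufficiency.* Take the two structures in the theorem. Their slope functions are injective and their second derivatives do not vanish. Use $\log\sigma(t)$ as the parameter near zero and $t$ near infinity. The curves then have convergent tangents, bounded derivatives and speed bounded away from zero. Their densities decay at least exponentially, together with their derivatives. The densities for different values of $\delta\cdot x$ are linearly independent on every subinterval. Both structures are therefore regular and have exponential moments.

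Put $w=s+t$, $y=\log\{\sigma(s)/\sigma(t)\}$ and $u=\sigma'/\sigma$. The addition formula for $\sigma$ gives

$$u(s)=\frac{e^{-y}+\sigma'(w)}{\sigma(w)},\qquad u(t)=\frac{e^{y}+\sigma'(w)}{\sigma(w)},\qquad u(s)+u(t)=\frac{\sigma(w)}{\sigma(s)\sigma(t)}.$$

With $z=\delta\cdot x$ and $z'=\delta\cdot x'$, the density $\Pi_{x,x'}(w,y-z)$ of (A.6) on $(0,\infty)\times\mathbb R$ is thus proportional to

$$\frac{1}{\sigma(w)}\exp\Big\{by-aw-\kappa\,\frac{e^{-y}+e^{y-z-z'}+(e^{-z}+e^{-z'})\sigma'(w)}{\sigma(w)}\Big\}.$$

This is symmetric in $z$ and $z'$, so (2.2) holds. Lemma 1 gives an equivalent structure with a different $\beta$. □

**Proof of Theorem 3:**

Since $\int g'e^{-g}=0$ and $|g'|<1/2$, the function $f_1$ is a positive density. Both $g'$ and $f_1/f_0$ are strictly increasing. The densities and their first two derivatives decay exponentially. Regularity follows, with $k(J)=2$ and $l(J)=1$.

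The derivative of $\exp\{i\xi t+(i\eta-1)g(t)\}$ integrates to zero. Hence $i\xi M_0+(i\eta-1)(M_1-M_0)=0$, that is,

$$M_1=\Big(1+\frac{i\xi}{1-i\eta}\Big)M_0.$$

The factor does not involve $g$. Any two of these structures therefore satisfy (2.2), and Lemma 1 applies. □

**Proof of Theorem 4:**

i. For fixed $(y,\omega)$, the summands of $\Lambda_n^\vartheta$ are bounded and continuous on the compact space $\Theta$. The strong law therefore holds uniformly in $\vartheta$ (van der Vaart, 1998, Example 19.8). By Fubini's theorem and dominated convergence, $D_n$ converges uniformly, almost surely, to the continuous function

$$D(\vartheta)=\int|\phi_e(\omega)|^2\,\Big|E\,e^{iy\cdot X+iy'\cdot X'}\big(C_XC^\vartheta_{X'}-C_{X'}C^\vartheta_X\big)(\omega)\Big|^2d\mathcal N,$$

where $X'$ is an independent copy of $X$. By Fourier uniqueness, continuity and Assumption 1, $D(\vartheta)=0$ exactly when $\theta$ and $\vartheta$ satisfy (2.2). The proofs of Theorems 1 and 2 show that $\vartheta$ is then a translate of $\theta$. So $\theta^*$ is the unique zero of $D$, and compactness gives the result.

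ii. There is one stationary point. Repeated integration by parts makes the contribution from outside a neighborhood of it smaller than every power of $1/\lambda$. The full stationary phase expansion gives

$$M_x(\lambda\omega_0)=\lambda^{-1/2}\chi_1e^{i\lambda\omega_0\cdot P_1}\Big\{f_x(t_1)+\sum_{r=1}^{K-1}a_{xr}\lambda^{-r}+O(\lambda^{-K})\Big\}.$$

By (2.1), the population version of $\hat\rho$ is $\rho(\lambda)=e^{i\lambda\beta}M_1(\lambda\omega_0)/M_0(\lambda\omega_0)$. Since $h|\beta|<\pi$, there are constants $b_r$ such that

$$\frac1h\operatorname{Arg}\frac{\rho(\lambda+h)}{\rho(\lambda)}=\beta+\sum_{r=1}^{K-1}b_r\lambda^{-r}+O(\lambda^{-K}).$$

The weights in (2.4) remove the sum.

Each of the $4K$ group means in (2.4) has error $O_p(n^{-1/2})$. Its target has modulus at least a constant times $\lambda_n^{-1/2}\phi_n$, where $\phi_n=\inf\{|\phi_e(\lambda\omega_0)|:\lambda_n\le\lambda\le K\lambda_n+h\}$. The principal argument is Lipschitz near $e^{ih\beta}$. Hence, whenever the second term below tends to zero,

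$$\hat\beta_n-\beta=O_p\big(\lambda_n^{-K}+n^{-1/2}\lambda_n^{1/2}/\phi_n\big).$$

The stated choices of $\lambda_n$ give the two rates. □
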